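\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newlist{renumerate}{enumerate}{1}
\setlist[renumerate]{label=\textup{(\roman*)}}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\xs}{x^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
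\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}
\title{The Almost Sure Limit Set of Tikhonov-Regularized\\ Stochastic Subgradient Flows in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To decide when a vanishing Tikhonov term selects the minimum norm solution of a convex problem in the presence of noise, we study the associated stochastic differential inclusion in a separable Hilbert space. Earlier results give sufficient conditions for almost sure strong convergence. Under two scaling assumptions on the diffusion term, we give a condition that is necessary and sufficient for each individual convex objective, and we determine the almost sure limit set when it fails. Both are read from a series built on the minimal energies of a deterministic control problem. At the critical noise level, the limit set is the compact reachable set of a controlled flow on the set of minimizers, and it depends on the objective only through that set. For isotropic noise, it is the intersection of the set of minimizers with an explicit ball centered at the origin. Under a local error bound, we show that only the component of the noise tangent to the set of minimizers matters, even above the critical level.
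\end{abstract}

\section{Introduction}
\subsection{Problem statement}
We are interested in the long-time behavior of a noisy first-order dynamic for the problem
\begin{equation}\tag{P}
\min_{x\in\HH}F(x),
\end{equation}
posed in a separable real Hilbert space $\HH$ under the assumption
\begin{equation}\label{H0}\tag{$\mathrm H_0$}
F:\HH\to\R\cup\{+\infty\}\text{ is proper, lsc and convex, and }\cS:=\argmin F\ne\emptyset .
\end{equation}
Let $\xs$ be the element of $\cS$ of minimum norm. The dynamic is
\begin{equation}\label{SDI}\tag{SDI-TA}
\begin{cases}
dX(t)\in-\partial F(X(t))\,dt-\eps(t)X(t)\,dt+\sigma(t,X(t))\,dW(t),\quad t\ge t_0,\\
X(t_0)=X_0,
\end{cases}
\end{equation}
where $W$ is a cylindrical Brownian motion on a separable Hilbert space $\KK$. The diffusion term is measurable, takes its values in the Hilbert--Schmidt operators from $\KK$ to $\HH$, and satisfies
\begin{equation}\label{H}\tag{H}
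\sigma_\infty(t):=\sup_{x}\norm{\sigma(t,x)}_{\HS}\quad\text{and}\quad
\ell(t):=\sup_{x\ne x'}\frac{\norm{\sigma(t,x)-\sigma(t,x')}_{\HS}}{\norm{x-x'}}\quad\text{are bounded.}
\end{equation}
The Tikhonov parameter $\eps:[t_0,+\infty[\to\R_+$ is bounded and measurable, with
\[
(T_1)\quad \eps(t)\to0,\qquad\qquad (T_2)\quad \tau(t):=\int_{t_0}^t\eps(s)\,ds\to+\infty\qquad\text{as }t\to+\infty .
\]
The assumptions \eqref{H0}, \eqref{H}, $(T_1)$ and $(T_2)$ are in force throughout.

Without noise, every trajectory converges strongly to $\xs$ \cite{CPS}. Maulen-Soto, Fadili and Attouch \cite[Section~4.1]{MFA} proved that this remains true almost surely if $\sigma_\infty\in L^2([t_0,+\infty[)$ and
\[
(T_3)\quad\int_{t_0}^{+\infty}\eps(t)\big(\norm{\xs}^2-\norm{x_{\eps(t)}}^2\big)dt<+\infty,\qquad\text{where } x_\eps:=\argmin\Big(F+\frac\eps2\norm{\cdot}^2\Big).
\]
This leaves two questions. For a given triple $(F,\eps,\sigma)$, exactly when does $X(t)$ converge to $\xs$? When it does not, where does the trajectory accumulate?

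\subsection{Contributions}
We cut time into blocks on which the Tikhonov parameter has unit mass. For $n\ge0$, set
\[
t_n:=\min\{t:\tau(t)=n\},\quad I_n:=[t_n,t_{n+1}],\quad v_n:=\int_{I_n}\sigma_\infty^2,\quad \ell_n:=\int_{I_n}\ell^2,\quad L_n:=\log(n+2).
\]
Our main result, Theorem~\ref{thm:test}, answers both questions under the assumptions
\[
(N_1)\quad v_n\to0,\qquad\qquad (N_2)\quad \sup_n\ell_nL_n<+\infty .
\]
The first holds if $\sigma_\infty\in L^2$ or $\sigma_\infty^2=o(\eps)$. The second is automatic for state-independent noise. Replace $dW$ by $u(t)dt$ in \eqref{SDI}, and let $J_n(U)$ be the least energy $\frac12\int\norm u^2$ needed to visit the set $U$ during $I_n$. We prove that
\[
X(t)\to\xs\ \text{ a.s.}\quad\Longleftrightarrow\quad \sum_n\exp\big(-J_n(\{x:\norm{x-\xs}\ge a\})\big)<+\infty\ \text{ for all }a>0 .
\]
Series of the same kind give the exact value of $\limsup_{t\to+\infty}\norm{X(t)-\xs}$ and the set of strong limit points, both of which are deterministic. The noise may be degenerate, and neither $\eps$ nor $\sigma$ needs any regularity in time.

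We then obtain three explicit statements.
\begin{itemize}
\item Theorem~\ref{thm:series} gives a series condition that is sufficient for every $F$, without $(N_2)$ or $(T_3)$. It holds when $\sigma_\infty\in L^2$, so it contains the strong convergence statement of \cite{MFA}. It is also necessary, for each $F$, if the noise is nondegenerate in one direction of $\cS-\xs$.
\item Theorem~\ref{thm:critical} treats the critical level $\sigma(t,x)=s(t)B(x)$ with $s^2\log\tau/\eps\to\beta$. The limit set is compact and depends on $F$ only through $\cS$. For isotropic noise in $\R^d$, it equals
\[
\{x\in\cS:\norm x^2\le\norm{\xs}^2+\beta\}.
\]
\item Theorem~\ref{thm:practical} concerns $\eps(t)=t^{-r}$, $0<r\le1$, and objectives with a H\"olderian error bound. Under $(N_2)$, in the whole range $\sigma_\infty^2=o(\eps)$, only the noise tangent to $\cS$ affects the limit set.
\end{itemize}
Table~\ref{tab} illustrates the results in the simplest case.

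\begin{table}[ht]
\centering
\begin{tabular}{|c|c|}
\hline
$\alpha=\lim_{t\to+\infty}s(t)^2\,t^r\log t$ & \textbf{Almost sure behavior}\\ \hline
$\alpha=0$ & $X(t)\to\xs$\\ \hline
$0<\alpha<+\infty$ & limit set $\{x\in\cS:\norm x^2\le\norm{\xs}^2+(1-r)\alpha\}$\\ \hline
$\alpha=+\infty$ & $X(t)\not\to\xs$\\ \hline
\end{tabular}
\caption{The case $\HH=\R^d$, $\sigma=s(t)I$, $\eps(t)=t^{-r}$, $0<r<1$, for any convex $F$ with more than one minimizer.}
\label{tab}
\end{table}

\subsection{Relation to prior work}
The closest results are those of \cite{MFA} and of Garrido, P\'erez-Aros and Staudigl \cite{GPS}. The latter work in finite dimension, with maximal monotone operators and square-integrable noise. They dispense with $(T_3)$ by comparing the process with the deterministic trajectory, and we use this comparison too. In discrete time and for smooth objectives, sufficient conditions for almost sure strong convergence were given by Kassing, Weissmann and D\"oring \cite{KWD} and by Colao and Foglia \cite{CF}. The second paper also reaches a schedule that is not square-summable, through a Borel--Cantelli argument on blocks. To our knowledge, neither a criterion for each objective nor a description of the limit set was available for \eqref{SDI}.

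For autonomous equations with a globally stable equilibrium and state-independent fading noise, Appleby, Cheng and Rodkina \cite{ACR1,ACR2} characterize almost sure stability by series of Gaussian tails. Related sufficient conditions appear in \cite{MS}. Theorem~\ref{thm:series} is a criterion of this type on the time scale $\tau$. A series that involves only the size of the noise ignores the geometry of $F$, which is why Theorem~\ref{thm:test} uses control energies.

These energies come from Freidlin--Wentzell theory \cite{FW}, and limit sets defined by an energy constraint go back to Strassen \cite{Str}. See \cite{RXZ,RWZ} for large deviations and a functional law of the iterated logarithm for multivalued equations, and \cite{EK} for clustering criteria for sums of independent vectors. A large deviation principle gives probabilities only up to a factor $1+o(1)$ in the exponent, at a prescribed speed. Here there is no prescribed speed, and the rescaled drift $\partial F/\eps$ is singular. We therefore prove direct bounds whose constants do not depend on $F$. The upper bound uses the drift of a change of measure, an idea of F\"ollmer \cite{Fol}; see also \cite{BD,Leh}. The gain obtained by enlarging the target set is modeled on Gaussian isoperimetry \cite{Bor}.

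\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the notion of solution and the controlled dynamic. Section~\ref{sec:test} proves the main theorem, and Section~\ref{sec:explicit} the three explicit statements. Appendix~\ref{sec:aux} contains a singular limit lemma and two probabilistic tools.

\section{Notation and Preliminaries}\label{sec:prelim}
We normalize $\min F=0$. We write $\iota_\cS$ for the indicator function of $\cS$, $N_\cS=\partial\iota_\cS$ for its normal cone, and $\Pi$ for the orthogonal projection onto the closed linear span of $\cS-\xs$. Thus $-\xs\in N_\cS(\xs)$, and $N_\cS(x)+\ker\Pi=N_\cS(x)$ for $x\in\cS$. For nonempty $U\subset\HH$ and $\delta,a>0$, set
\[
U^\delta:=\{x:\dist(x,U)\le\delta\},\qquad \mathbb B(x,\delta):=\{x\}^\delta,\qquad V_a:=\{x:\norm{x-\xs}\ge a\}.
\]
The \emph{limit set} of a trajectory is the set of its strong limit points as $t\to+\infty$. The $L^2$ norm in time is denoted by $\norm\cdot_2$, and the adjoint of $B$ by $B^*$. We use the conventions $\inf\emptyset=+\infty$ and $e^{-\infty}=e^{-c/0}=0$. The constant $C$ may change from line to line, but does not depend on block indices or controls.

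\subsection{Deterministic results on the controlled subgradient flow}
\begin{proposition}[{\cite[Lemme~3.1, Lemme~3.3, Th\'eor\`eme~3.6]{Bre}}]\label{prop:brezis}
Let $\phi\in L^2([t_0,T];\HH)$ and $F(y_0)<+\infty$. The inclusion $\dot y+\partial F(y)\ni\phi$, $y(t_0)=y_0$, has a unique solution in $W^{1,2}([t_0,T];\HH)$. The function $F(y)$ is absolutely continuous, with derivative $\dotp{\phi-\dot y}{\dot y}$. Two solutions with the same initial point satisfy $\norm{y_1(t)-y_2(t)}\le\int_{t_0}^t\norm{\phi_1-\phi_2}$.
\end{proposition}

For $F=\iota_\cS$, this shows that
\begin{equation}\label{orth}
\text{the normal term }\nu:=\phi-\dot y\in N_\cS(y)\text{ is orthogonal to }\dot y\text{ a.e., so that }\norm\nu\le\norm\phi .
\end{equation}
A \emph{control} is a function $u\in L^2([t_0,T];\KK)$. By Proposition~\ref{prop:brezis} and Picard iteration, the problem
\begin{equation}\label{ctrl}
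\dot y+\partial F(y)+\eps(t)y\ni\sigma(t,y)u(t),\qquad y(t_0)=\xs,
\end{equation}
has a unique solution $y^u$. The map $u\mapsto y^u$ is nonanticipative and, by Gr\"onwall's inequality, continuous from $L^2$ to the continuous paths. Hence $y^u$ is adapted when $u$ is a predictable process. For $u=0$ we have the following result.

\begin{theorem}[{\cite[Theorem~2]{CPS}}; see also {\cite[Section~2.1]{MFA}}]\label{thm:cps}
Under \eqref{H0}, $(T_1)$ and $(T_2)$, $y^0(t)\to\xs$ strongly as $t\to+\infty$.
\end{theorem}

\begin{definition}
The cost of visiting $U\subset\HH$ during $I_n$ is
\[
J_n(U):=\inf\Big\{\tfrac12\norm u_2^2:\ u\in L^2([t_0,t_{n+1}];\KK),\ y^u(t)\in U\text{ for some }t\in I_n\Big\}.
\]
\end{definition}

\subsection{Stochastic differential inclusions}
The filtered space $(\Omega,\cF,(\cF_t),\PP)$ satisfies the usual conditions, $W$ is an $(\cF_t)$-cylindrical Brownian motion, and $X_0$ is $\cF_{t_0}$-measurable. No moment of $X_0$ is required.

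\begin{definition}\label{def:sol}
A continuous adapted process $X$ is a solution of \eqref{SDI} if there is a continuous adapted process $\eta$ of locally bounded variation such that, almost surely,
\[
X(t)=X_0-\eta(t)-\int_{t_0}^t\eps X\,ds+\int_{t_0}^t\sigma(s,X)\,dW,\qquad \eta(t_0)=0,
\]
and $\int_s^t\dotp{X-y}{d\eta}\ge\int_s^t(F(X)-F(y))\,dr$ for all $s\le t$ and all continuous paths $y$ along which $F$ is locally bounded.
\end{definition}

The last inequality holds when $\eta$ is absolutely continuous with $\eta'\in\partial F(X)$. The definition thus covers the unique solution provided by \cite[Section~3.1]{MFA}, following \cite{Pet}, under the hypotheses of that paper. We do not address existence: from now on, $X$ is any solution.

Let $y$ be adapted and absolutely continuous, with $F(y)$ locally bounded and $\dot y+\partial F(y)+\eps y\ni\phi$. It\^o's formula, Definition~\ref{def:sol} and the subgradient inequality at $y$ show that $D=X-y$ satisfies
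\begin{equation}\label{ito}
d\norm D^2\le\big(-2\eps\norm D^2-2\dotp\phi D+\sigma_\infty^2\big)dt+2\dotp D{\sigma(t,X)dW}.
\end{equation}
Such an inequality means that the two sides differ by the differential of a continuous monotone process.

\section{The almost sure limit set}\label{sec:test}
In this section we assume $(N_1)$ and $(N_2)$. We first compare $X$ with the controlled trajectories, and then turn this comparison into bounds on the probability of visiting a set.

\subsection{Comparison with controlled trajectories}
Set $\bar v_n:=\sum_{j=0}^ne^{j-n}v_j$ and $R_n:=3\sqrt{L_n}$. By $(N_1)$, $\bar v_n\to0$.

\begin{lemma}\label{lem:comp}
There is $C_0>0$ such that the following holds for all $0\le k\le n$, controls being defined on $[t_0,t_{n+1}]$.
\begin{renumerate}
\item If $\norm u_2\le R_n$ and $u'=u$ a.e.\ on $[t_{k+1},t_{n+1}]$ (no restriction if $k=n$), then
\[
\sup_{I_n}\norm{y^u-y^{u'}}^2\le C_0\,e^{k-n}\,\bar v_k\,\norm{u-u'}_2^2 .
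\]
\item Let $\QQ$ be equivalent to $\PP$, and let $u$ be predictable with $\norm u_2<+\infty$ a.s. Suppose that $\widetilde W=W-\int_{t_0}^\cdot u\,dt$ is a cylindrical Brownian motion under $\QQ$. Then, for every $\delta>0$,
\[
\QQ\Big(\norm u_2\le R_n,\ \sup_{I_n}\norm{X-y^u}\ge\delta\ \Big|\ \cF_{t_k}\Big)\le\frac{C_0}{\delta^2}\Big(e^{k-n}\norm{X(t_k)-y^u(t_k)}^2+\bar v_n\Big).
\]
\end{renumerate}
\end{lemma}

\begin{proof}
The sequence $1/L_i$ is decreasing, so its average over $j\le i\le n$ is at most its average over $0\le i\le n$, which is at most $C/L_n$. By $(N_2)$, there is therefore $\kappa>0$ such that $\kappa L_n\sum_{i=j}^n\ell_i\le n-j+1$ for all $j\le n$. Define the weight
\[
G(t):=\exp\Big(-\int_t^{t_{n+1}}\big(2\eps-\kappa L_n\ell^2\big)ds-\frac1{\kappa L_n}\int_{t_0}^t\norm u^2ds\Big).
\]
It is adapted when $u$ is predictable. Young's inequality and the choice of $\kappa$ give
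\begin{equation}\label{weight}
\dot G\le2(\eps-\ell\norm u)G,\qquad G\le e^{1+j-n}\text{ on }I_j,\qquad G\ge e^{-2-9/\kappa}\text{ on }I_n\text{ if }\norm u_2\le R_n .
\end{equation}

(i) Let $D=y^u-y^{u'}$. By monotonicity of $\partial F$,
\[
\tfrac{d}{dt}\norm D\le(-\eps+\ell\norm u)\norm D+\sigma_\infty\norm{u-u'}\quad\text{a.e.}
\]
Hence, for $t\in I_n$,
\[
\sqrt{G(t)}\,\norm{D(t)}\le\int_{t_0}^{t_{k+1}}\sqrt G\,\sigma_\infty\norm{u-u'}\,ds\le\big(e^{1+k-n}\bar v_k\big)^{1/2}\norm{u-u'}_2 .
\]
The lower bound on $G$ gives the claim.

(ii) Let $D=X-y^u$. In \eqref{ito}, take $\phi=\sigma(t,y^u)u$ and substitute $dW=d\widetilde W+u\,dt$. This gives
\[
d\norm D^2\le\big(-2(\eps-\ell\norm u)\norm D^2+\sigma_\infty^2\big)dt+2\dotp D{\sigma(t,X)d\widetilde W}.
\]
By \eqref{weight}, for $t\in[t_k,t_{n+1}]$,
\[
G(t)\norm{D(t)}^2\le e^{1+k-n}\norm{D(t_k)}^2+e\,\bar v_n+2\int_{t_k}^tG\dotp D{\sigma(s,X)d\widetilde W}.
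\]
The right-hand side is a nonnegative continuous local martingale under $\QQ$. Given $\cF_{t_k}$, the probability that it reaches a level $\lambda$ is at most its initial value divided by $\lambda$. Take $\lambda=e^{-2-9/\kappa}\delta^2$.
\end{proof}

Taking $\QQ=\PP$, $u=0$ and $k=0$ in (ii), and using dominated convergence, we get
\begin{equation}\label{inprob}
\sup_{I_n}\norm{X-y^0}\to0\quad\text{in probability.}
\end{equation}

\subsection{A necessary and sufficient condition for convergence}
We can now state the main result.

\begin{theorem}\label{thm:test}
Consider \eqref{SDI} under \eqref{H0}, \eqref{H}, $(T_1)$, $(T_2)$, $(N_1)$ and $(N_2)$. Let $U\subset\HH$ be nonempty.
\begin{renumerate}
\item If $\sum_ne^{-J_n(U^\delta)}<+\infty$ for some $\delta>0$, then a.s.\ $X(t)\notin U$ for all large $t$.
\item If $\sum_ne^{-J_n(U)}=+\infty$, then $\liminf_{t\to+\infty}\dist(X(t),U)=0$ a.s.
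\item Almost surely, the limit set of $X$ is
\[
\cC:=\Big\{x\in\HH:\ \sum_ne^{-J_n(\mathbb B(x,\delta))}=+\infty\text{ for all }\delta>0\Big\}.
\]
\item Almost surely,
\[
\limsup_{t\to+\infty}\norm{X(t)-\xs}=\inf\Big\{a>0:\sum_ne^{-J_n(V_a)}<+\infty\Big\}.
\]
In particular, $X(t)\to\xs$ strongly with probability one if this series converges for every $a>0$, and with probability zero otherwise.
\end{renumerate}
\end{theorem}

\begin{remark}\label{rem:N1}
Assumption $(N_1)$ cannot be weakened to boundedness of $(v_n)$. Take $\HH=\KK$ infinite-dimensional, $F=0$, $X_0=0$, and $\sigma(t)=\sqrt{\eps(t)/(n+1)}\,P_n$ on $[t_n,t_{n+1}[$, where $P_n$ is an orthogonal projection of rank $n+1$. Then $v_n=1$. Variation of constants gives $\sup_{I_n}\norm{y^u}^2\le C\norm u_2^2/(n+1)$, so all the series in (iv) converge. Yet $X(t)$ is centered Gaussian with $\EE\norm{X(t)}^2\to1/2$, so it does not tend to $0$.
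\end{remark}

\begin{proof}
For a control $u$ and $b>0$, let $u^{[b]}:=(1-b/\norm u_2)_+\,u$, with $0^{[b]}=0$. By Lemma~\ref{lem:comp}(i), if $\norm u_2\le R_n$ then
\begin{equation}\label{shrink}
\norm{u^{[b]}}_2=(\norm u_2-b)_+,\qquad \sup_{I_n}\norm{y^u-y^{u^{[b]}}}\le b\sqrt{C_0\bar v_n}.
\end{equation}
Thus the norm of a control can be lowered by a fixed amount while the trajectory moves by $o(1)$. This saving will absorb the fluctuations of the Girsanov densities.

\medskip
(i) Fix $M>0$ and set
\[
E_n:=\Big\{\norm{X_0-\xs}\le M,\ \min_{I_n}\dist(X,U)=0\Big\},\qquad \rho:=\min\Big\{\sqrt{2J_n(U^\delta)},\,2\sqrt{L_n}\Big\}.
\]
We claim that, for all large $n$,
\begin{equation}\label{upper}
\pi:=\PP(E_n)\le8e^2e^{-\rho^2/2}\le 8e^2\big(e^{-J_n(U^\delta)}+(n+2)^{-2}\big).
\end{equation}
Assertion (i) follows from the claim and the Borel--Cantelli lemma, on letting $M\to+\infty$.

We may assume $\pi>0$ and $\rho>0$. Define $d\QQ/d\PP=(\ind_{E_n}+\pi)/(2\pi)$. This density lies in $[1/2,1/\pi]$, and $\QQ(E_n)\ge1/2$. Let $u$ and $\widetilde W$ be given by Lemma~\ref{lem:drift} on $[t_0,t_{n+1}]$. Take $n$ so large that
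\[
2\sqrt{L_n}+2\le R_n,\qquad 3\sqrt{C_0\bar v_n}\le\delta/2,\qquad 4C_0\delta^{-2}(e^{-n}M^2+\bar v_n)\le1/8 .
\]
Suppose that an outcome in $E_n$ satisfies $\norm u_2\le\rho+2$ and $\sup_{I_n}\norm{X-y^u}<\delta/2$. By \eqref{shrink}, the control $u^{[3]}$ drives \eqref{ctrl} into $U^\delta$ during $I_n$, and its norm is at most $(\rho-1)_+<\rho$. This contradicts the definition of $\rho$. Lemma~\ref{lem:comp}(ii) with $k=0$ therefore gives $\QQ(E_n,\ \norm u_2\le\rho+2)\le1/8$, whence
\[
\QQ(\norm u_2>\rho+2)\ge3/8 .
\]
Let $T$ be the first time at which $\int_{t_0}^T\norm u^2=(\rho+2)^2$, with $T=t_{n+1}$ if there is none. Set
\[
\mathcal E:=\exp\Big(\int_{t_0}^T\dotp u{dW}-\frac12\int_{t_0}^T\norm u^2\Big)=\exp\Big(\int_{t_0}^T\dotp u{d\widetilde W}+\frac12\int_{t_0}^T\norm u^2\Big).
\]
By Chebyshev's inequality, $\int_{t_0}^T\dotp u{d\widetilde W}\ge-2(\rho+2)$ with $\QQ$-probability at least $3/4$. Consequently,
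\[
1\ge\EE_\PP[\mathcal E]\ge\pi\,\EE_\QQ[\mathcal E]\ge\frac\pi8\exp\Big(\frac{(\rho+2)^2}2-2(\rho+2)\Big)=\frac\pi8e^{\rho^2/2-2},
\]
which is \eqref{upper}.

\medskip
(ii) Fix $\delta>0$ and let now $E_n:=\{\min_{I_n}\dist(X,U)\le\delta\}$. It suffices to show that $E_n$ occurs infinitely often a.s. Since $\sum e^{-2L_n}<+\infty$, the series $\sum e^{-J_n(U)}$ still diverges over $\mathcal N:=\{n:J_n(U)\le2L_n\}$. We may discard finitely many elements of $\mathcal N$. For $n\in\mathcal N$, put
\[
m_n:=\big\lfloor\sqrt{2J_n(U)}\big\rfloor+1,\qquad k_n:=n-m_n .
\]
Then $m_n\le R_n$ for large $n$, and $k_n\to+\infty$. In Steps 1 and 2 we write $m,k$ for $m_n,k_n$.

\emph{Step 1: a control supported in a short window.} Choose $u_1$ with $\norm{u_1}_2\le m$ such that $y^{u_1}$ visits $U$ during $I_n$. Let $u_2=u_1\ind_{[t_k,t_{n+1}]}$ and $u=u_2^{[4]}$. Lemma~\ref{lem:comp}(i) and \eqref{shrink} give
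\[
\sup_{I_n}\norm{y^{u_1}-y^u}\le me^{-m/2}\sqrt{C_0\bar v_k}+4\sqrt{C_0\bar v_n}\to0 .
\]
So, for large $n$, $y^u$ visits $U^{\delta/2}$ during $I_n$. Moreover $\rho:=\norm u_2\le(m-4)_+$ and $y^u(t_k)=y^0(t_k)$.

\emph{Step 2: a conditional lower bound.} Let $d\QQ/d\PP=\exp(\int\dotp u{dW}-\rho^2/2)$. By Girsanov's theorem, $\widetilde W=W-\int u\,dt$ is a cylindrical Brownian motion under $\QQ$, and $\QQ=\PP$ on $\cF_{t_k}$. Set
\[
A_n:=\big\{\norm{X(t_k)-y^0(t_k)}^2\le\delta^2/(32C_0)\big\}.
\]
By \eqref{inprob}, $\PP(A_n)\to1$. For large $n$, Lemma~\ref{lem:comp}(ii) gives $\QQ(E_n\mid\cF_{t_k})\ge3/4$ on $A_n$. Chebyshev's inequality gives $\QQ(\int\dotp u{d\widetilde W}\le2\rho\mid\cF_{t_k})\ge3/4$. Hence, on $A_n$,
\begin{equation}\label{lower}
\PP(E_n\mid\cF_{t_k})=\EE_\QQ\Big[\ind_{E_n}e^{-\int\dotp u{d\widetilde W}-\rho^2/2}\ \Big|\ \cF_{t_k}\Big]\ge\tfrac12e^{-2\rho-\rho^2/2}\ge\tfrac12e^{-(m-2)^2/2}.
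\end{equation}

\emph{Step 3: disjoint windows.} We make a Vitali-type selection among the windows $\{k_n,\dots,n\}$. Order $\mathcal N$ by increasing $m_n$, and by increasing $n$ when the $m_n$ are equal. This is a well-ordering. Select an index if its window is disjoint from the windows of all previously selected indices, and call $\mathcal N'$ the selected set.

The window of any $n'\in\mathcal N$ meets that of some $n\in\mathcal N'$ with $m_n\le m_{n'}$, and then $|n-n'|\le m_{n'}$. Given $n$ and $i\ge m_n$, at most $2i+1$ such indices $n'$ have $m_{n'}=i$, and each satisfies $J_{n'}(U)\ge(i-1)^2/2$. Since $(i-1)^2=(i-2)^2+2i-3$, we get
\[
+\infty=\sum_{n'\in\mathcal N}e^{-J_{n'}(U)}\le\sum_{n\in\mathcal N'}\sum_{i\ge m_n}(2i+1)e^{-(i-1)^2/2}\le C\sum_{n\in\mathcal N'}e^{-(m_n-2)^2/2}.
\]
If $n<n'$ both belong to $\mathcal N'$, then $n+1\le k_{n'}$, so $E_n\in\cF_{t_{k_{n'}}}$. We conclude by \eqref{lower} and Lemma~\ref{lem:bc}.

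\medskip
(iii) If $x\notin\cC$, then by (i) some open ball around $x$ is a.s.\ eventually avoided. By separability, countably many such balls cover $\HH\setminus\cC$. Thus the limit set is a.s.\ contained in $\cC$. Conversely, (ii) applied to the balls $\mathbb B(x,1/j)$, $j\ge1$, shows that each $x\in\cC$ is a.s.\ a limit point. Apply this to a countable dense subset of $\cC$, and recall that the limit set is closed.

\medskip
(iv) If the series converges for some $a$, then (i) applies to $U=V_{a+\delta}$ for every $\delta>0$, and the upper limit is at most $a$ a.s. If it diverges, (ii) shows that the upper limit is at least $a$ a.s. Let $a$ run through the positive rationals.
\end{proof}

\section{Tikhonov regularization: explicit criteria and limit sets}\label{sec:explicit}
\subsection{Almost sure convergence to the minimum norm solution}
We begin with a criterion that needs only the standing assumptions. Let $b_n:=\int_{I_n}\sup_x\norm{\sigma(t,x)}_{\mathrm{op}}^2\,dt$, where $\norm\cdot_{\mathrm{op}}$ is the operator norm. Note that $b_n\le v_n$.

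\begin{theorem}\label{thm:series}
Consider \eqref{SDI} under \eqref{H0}, \eqref{H}, $(T_1)$ and $(T_2)$.
\begin{renumerate}
\item If $v_n\to0$ and $\sum_ne^{-c/b_n}<+\infty$ for all $c>0$, then $X(t)\to\xs$ strongly a.s.
\item Suppose that there are $q\in\cS$ and $\gamma,\rho>0$ such that
\[
\norm{\sigma(t,x)^*(q-\xs)}\ge\gamma\,\sigma_\infty(t)\qquad\text{for all }t\ge t_0,\ x\in\mathbb B(\xs,\rho).
\]
Then $\PP(X(t)\to\xs)$ equals one if $\sum_ne^{-c/v_n}<+\infty$ for all $c>0$, and zero otherwise.
\end{renumerate}
\end{theorem}

\begin{remark}
Since $e^{-c/b}\le b/c$, (i) applies whenever $\sigma_\infty\in L^2$. This gives the strong convergence statement of \cite{MFA} without $(T_3)$. We make no claim about the integrability of $\eps\norm{X-\xs}^2$, which \cite{MFA} also derives from $(T_3)$. Part (i) applies as well when $\sigma_\infty^2=o(\eps/\log\tau)$.
\end{remark}

\begin{proof}
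(i) Fix $\delta>0$, and let $D=X-y^0$ and $\Phi=(\delta^2+\norm D^2)^{1/2}$. We use \eqref{ito}, the concavity of the square root and the inequality $\norm D^2/\Phi\ge\Phi-\delta$ to get
\[
d\Phi\le-\eps(\Phi-\delta)\,dt+\frac{\sigma_\infty^2}{2\delta}dt+dM,\qquad dM:=\Phi^{-1}\dotp D{\sigma(t,X)dW}.
\]
The quadratic variation of $M$ over $I_n$ is at most $b_n$. By the exponential martingale inequality, $\zeta_n:=\sup_{I_n}|M-M(t_n)|$ satisfies $\PP(\zeta_n>a)\le2e^{-a^2/(2b_n)}$ for all $a>0$. Hence $\zeta_n\to0$ a.s. Multiplying by $e^{\tau}$ and integrating the martingale term by parts, we obtain for $t\in I_n$
\[
\Phi(t)-\delta\le e^{n-\tau(t)}(\Phi(t_n)-\delta)+\frac{v_n}{2\delta}+2\zeta_n .
\]
The choice $t=t_{n+1}$ gives $\Phi(t_n)\to\delta$, and then the same inequality gives $\Phi(t)\to\delta$. Thus $D(t)\to0$ a.s., and Theorem~\ref{thm:cps} concludes.

(ii) If all the series converge, (i) applies. Suppose that the series diverges for some $c$. It then also diverges with $v_n':=\min(v_n,1)$ in place of $v_n$. We may assume $\rho\le\gamma/2$. Fix a unit vector $k_0\in\KK$ and define
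\[
\psi(t):=\begin{cases}\sigma(t,X(t))^*(X(t)-q)&\text{if }\norm{X(t)-\xs}\le\rho,\\ \frac\gamma2\sigma_\infty(t)k_0&\text{otherwise,}\end{cases}\qquad M:=\int_{t_0}^\cdot\dotp\psi{dW}.
\]
In both cases $\norm\psi\ge\gamma\sigma_\infty/2$. Choose an integer $N$ so large that $a:=\frac\gamma2\sqrt{c/N}$ satisfies $(\norm q^2+2)/(4N)\le a/2$.

Split $I_n$ into $N$ intervals of equal $\eps$-mass. One of them carries at least $v_n/N$ of the integral of $\sigma_\infty^2$. Shortening it, we get $I_n'=[s_n,s_n']$ with $\int_{I_n'}\eps\le1/N$ and $\int_{I_n'}\sigma_\infty^2=v_n'/N$. Let $E_n:=\{\min_{I_n'}M\le M(s_n)-a\}$. The quadratic variation of $M$ over $I_n'$ is at least $\gamma^2v_n'/(4N)$. By the Dambis--Dubins--Schwarz theorem and the reflection principle,
\[
\PP(E_n\mid\cF_{s_n})\ge\PP\big(|g|\ge\sqrt{c/v_n'}\big)\ge c_0\,e^{-c/v_n'},
\]
where $g$ is standard normal and $c_0>0$ is absolute. By Lemma~\ref{lem:bc}, $E_n$ occurs infinitely often a.s.

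Now use \eqref{ito} with $y\equiv q$ and $\phi=\eps q$, together with $-\dotp X{X-q}\le\norm q^2/4$. On the event $\{X(t)\to\xs\}$, for large $n$ and all $t\in I_n'$,
\[
\tfrac12\norm{X(t)-q}^2-\tfrac12\norm{X(s_n)-q}^2\le\tfrac a2+M(t)-M(s_n).
\]
So $\frac12\norm{X-q}^2$ drops by at least $a/2$ at arbitrarily large times, although it converges. The event is therefore null.
\end{proof}

\subsection{The limit set at the critical noise level}
Let $B$ be a bounded, $L_B$-Lipschitz map from $\HH$ to the Hilbert--Schmidt operators from $\KK$ to $\HH$. For $h\in L^2([0,T];\KK)$, let $z^h$ solve
\begin{equation}\label{limit}
\dot z+N_\cS(z)+z\ni B(z)h,\qquad z(0)=\xs .
\end{equation}
For $\beta>0$, define the reachable sets
\[
\cK_\beta^T:=\big\{z^h(\theta):\ 0\le\theta\le T,\ \tfrac12\norm h_2^2\le\beta\big\},\qquad \cK_\beta:=\overline{\textstyle\bigcup_{T>0}\cK_\beta^T}\subset\cS .
\]

\begin{theorem}\label{thm:critical}
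Suppose that $\eps>0$ and $\sigma(t,x)=s(t)B(x)$, where $s\ge0$ is bounded and measurable, and
\[
\lim_{t\to+\infty}\frac{s(t)^2\log\tau(t)}{\eps(t)}=\beta\in\,]0,+\infty[ .
\]
Then the following holds for every $F$ satisfying \eqref{H0}.
\begin{renumerate}
\item The set $\cK_\beta$ is compact. Almost surely, $\dist(X(t),\cK_\beta)\to0$ and the limit set of $X$ is $\cK_\beta$.
\item $X(t)\to\xs$ strongly a.s.\ if and only if $\Pi B(\xs)=0$.
\item If $\Pi B(x)B(x)^*\Pi=\Pi$ for all $x\in\cS$, for instance if $\HH=\KK=\R^d$ and $B=I$, then
\[
\cK_\beta=\{x\in\cS:\norm x^2\le\norm{\xs}^2+\beta\}.
\]
\end{renumerate}
\end{theorem}

\begin{proof}
(i) The sequences $v_n$, $\bar v_n$ and $\ell_n$ are all $O(1/L_n)$, so Theorem~\ref{thm:test} applies. By Lemma~\ref{lem:singular}, each $\cK_\beta^T$ is compact.

\emph{Rescaling.} Fix an integer $m\ge0$. Since $\eps>0$, the change of time $\theta=\tau(t)-(n-m)$ is an absolutely continuous bijection from $[t_{n-m},t_{n+1}]$ to $[0,m+1]$, with absolutely continuous inverse. It maps $I_n$ onto $[m,m+1]$. Controls $u$ supported in $[t_{n-m},t_{n+1}]$ correspond to functions $h\in L^2([0,m+1];\KK)$ through
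\begin{equation}\label{scale}
u(t)=\sqrt{\eps(t)L_n/\beta}\;h(\theta),\qquad \norm u_2^2=\frac{L_n}\beta\norm h_2^2 .
\end{equation}
The path $Y(\theta)=y^u(t)$ satisfies
\[
\dot Y+\lambda_n\partial F(Y)+Y\ni B(Y)\,c_nh,\qquad Y(0)=y^0(t_{n-m}),
\]
where $\lambda_n=1/\eps$ and $c_n=s\sqrt{L_n/(\beta\eps)}$. As $n\to+\infty$, we have $\lambda_n\to+\infty$ and $c_n\to1$ uniformly, while $Y(0)\to\xs$ by Theorem~\ref{thm:cps}. Lemma~\ref{lem:singular} therefore applies along any weakly convergent sequence of functions $h$.

\emph{Every point of $\cK_\beta$ is a limit point.} Let $x=z^h(\theta_0)$ with $\frac12\norm h_2^2\le\beta$. Take $m=\lfloor\theta_0\rfloor$ and set $h=0$ after $\theta_0$. By \eqref{scale} and Lemma~\ref{lem:singular}, for every $\delta>0$ we have $J_n(\mathbb B(x,\delta))\le L_n$ for large $n$. As $\sum e^{-L_n}=+\infty$, we get $x\in\cC$. Since $\cC$ is closed, $\cK_\beta\subset\cC$.

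\emph{The trajectory approaches $\cK_\beta$.} Fix $\delta>0$. By Lemma~\ref{lem:comp}(i), setting a control of norm at most $R_n$ to zero before $t_{n-m}$ moves its trajectory on $I_n$ by at most $(9C_0e^{-m}\bar v_{n-m}L_n)^{1/2}$. Since $\bar v_n=O(1/L_n)$, we can fix $m$ so that this is at most $\delta$ for all large $n$. Let $U=\{x:\dist(x,\cK_\beta^{m+1})\ge2\delta\}$. We claim that
\begin{equation}\label{gap}
\liminf_{n\to+\infty}J_n(U)/L_n>1 .
\end{equation}
Otherwise, along a subsequence, there are controls of energy at most $(1+o(1))L_n$ whose trajectories visit $U$ during $I_n$. After truncation and rescaling, we obtain $h_n$ with $\limsup\frac12\norm{h_n}_2^2\le\beta$, whose paths $Y_n$ reach a distance at least $\delta$ from $\cK_\beta^{m+1}$. Along a further subsequence, $h_n\rightharpoonup h$ with $\frac12\norm h_2^2\le\beta$. By Lemma~\ref{lem:singular}, $Y_n\to z^h$ uniformly. This is a contradiction, because $z^h$ stays in $\cK_\beta^{m+1}$.

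By \eqref{gap}, $\sum e^{-J_n(U)}<+\infty$. Theorem~\ref{thm:test}(i) then gives
\[
\limsup_{t\to+\infty}\dist(X(t),\cK_\beta^{m+1})\le3\delta\quad\text{a.s.}
\]
In particular, $\cK_\beta\subset\cC\subset(\cK_\beta^{m+1})^{3\delta}$. Since $\delta$ is arbitrary, $\cK_\beta$ is totally bounded, $\cC=\cK_\beta$, and $\dist(X(t),\cK_\beta)\to0$ a.s.

\medskip
(ii) By (i), convergence holds if and only if $z^h\equiv\xs$ whenever $\frac12\norm h_2^2\le\beta$. Such an $h$ can take any prescribed value $k\in\KK$ on a short interval. The condition is thus
\[
\dotp{B(\xs)k-\xs}{q-\xs}\le0\qquad\text{for all }k\in\KK,\ q\in\cS .
\]
Since $k$ ranges over a vector space and $\dotp{\xs}{q-\xs}\ge0$, this is equivalent to $\Pi B(\xs)=0$.

\medskip
(iii) Let $z=z^h$. As $\dot z=\Pi\dot z$, we have $\norm{B(z)^*\dot z}=\norm{\dot z}$. By \eqref{orth},
\[
\norm{\dot z}^2+\dotp z{\dot z}=\dotp h{B(z)^*\dot z}\le\norm{\dot z}^2+\tfrac14\norm h^2 .
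\]
Hence $\norm{z(\theta)}^2\le\norm{\xs}^2+\frac12\norm h_2^2$, which proves one inclusion.

Conversely, let $x\in\cS$ with $\norm x^2\le\norm{\xs}^2+\beta$. Let $\chi$ solve $\dot\chi+N_\cS(\chi)+\chi\ni0$ with $\chi(0)=x$. Monotonicity gives $\norm{\chi(T)-\xs}\le\norm{x-\xs}$, and \eqref{orth} gives $\norm{\dot\chi}^2=-\dotp\chi{\dot\chi}$. The reversed path $\xi(\theta)=\chi(T-\theta)$ satisfies $\dot\xi+N_\cS(\xi)+\xi\ni2\dot\xi$. Put $h=2B(\xi)^*\dot\xi$. Then $B(\xi)h-2\dot\xi\in\ker\Pi$, so $\xi$ solves the inclusion in \eqref{limit} with initial point $\chi(T)$. Moreover,
\[
\tfrac12\norm h_2^2=2\int_0^T\norm{\dot\chi}^2=\norm x^2-\norm{\chi(T)}^2\le\beta .
\]
By Gr\"onwall's inequality, $\norm{z^h(T)-x}\le\norm{x-\xs}\exp(-T+L_B\sqrt{2\beta T})$. Letting $T\to+\infty$ gives $x\in\cK_\beta$.
\end{proof}

\subsection{Practical situations}
We finally consider the class studied in \cite[Section~4.2]{MFA}. We write $F\in\mathrm{EB}^p(\cS)$, for $p\ge1$, if there are $\gamma,F_0>0$ such that $F(x)\ge\gamma\dist(x,\cS)^p$ whenever $F(x)\le F_0$. For this class and $\eps(t)=t^{-r}$, almost sure convergence is obtained in \cite{MFA} when $\sigma_\infty\in L^2$ and $\frac{2p}{2p+1}<r\le1$.

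Let $\hat y^u$ and $\hat J_n$ be defined as $y^u$ and $J_n$, with $\iota_\cS$ in place of $F$. They do not change if $\sigma$ is replaced by its tangential part $\Pi\sigma$, because $N_\cS$ absorbs $\ker\Pi$.

\begin{theorem}\label{thm:practical}
Let $F\in\mathrm{EB}^p(\cS)$, $t_0>0$ and $\eps(t)=t^{-r}$ with $0<r\le1$. Suppose that $\sigma_\infty^2=o(\eps)$ and that $(N_2)$ holds.
\begin{renumerate}
\item All the conclusions of Theorem~\ref{thm:test} hold with $\hat J_n$ in place of $J_n$.
\item If $\Pi\sigma(t,\xs)=0$ for all $t$, then $X(t)\to\xs$ strongly a.s.
\item Suppose that $\sigma$ does not depend on $x$ and that $\Pi$ has finite rank. Set $a_n:=\int_{I_n}\norm{\Pi\sigma(t)}_{\HS}^2dt$. Then $X(t)\to\xs$ strongly a.s.\ if and only if $\sum_ne^{-c/a_n}<+\infty$ for all $c>0$.
\end{renumerate}
\end{theorem}

\begin{proof}
(i) Assumption $(N_1)$ holds. We will show that
\begin{equation}\label{close}
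\sup_{\norm u_2\le R_n}\ \sup_{I_n}\norm{y^u-\hat y^u}\to0 .
\end{equation}
For any $U$ and $\delta>0$, this gives $e^{-J_n(U)}\le e^{-\hat J_n(U^\delta)}+(n+2)^{-2}$ for large $n$, and the same with $J_n$ and $\hat J_n$ exchanged. Assertions (i) and (ii) of Theorem~\ref{thm:test} then carry over, and the other two follow from them as before.

Let $\norm u_2\le R_n$, $y=y^u$ and $\hat y=\hat y^u$. We have $\sigma_\infty^2\le C\eps$ and
\[
\tfrac d{dt}\norm{y-\xs}\le-\eps\norm{y-\xs}+\eps\norm{\xs}+\sigma_\infty\norm u .
\]
Thus $\norm{y-\xs}\le C\sqrt{L_n}$ on $[t_0,t_{n+1}]$, and likewise for $\hat y$. By \eqref{orth}, the normal term $\nu\in N_\cS(\hat y)$ satisfies $\norm\nu\le C(\sqrt\eps\norm u+\eps\sqrt{L_n})$. Hence, for $j\le n$,
\begin{equation}\label{nu}
\int_{I_j}\norm\nu\le C\sqrt{L_n},\qquad\int_{I_j}\norm\nu^2\le C\eps(t_j)L_n .
\end{equation}
Set $\omega=1/L_n$ and $\Delta=\dist(y,\cS)$, and take $n$ so large that $\gamma\omega^p\le F_0$. If $\Delta\ge\omega$, consider the point at distance $\omega$ from $\cS$ on the segment joining $y$ to its projection. The value of $F$ there is at least $\gamma\omega^p$, so convexity gives $F(y)\ge\gamma\omega^{p-1}\Delta$. Also $\dotp\nu{y-\hat y}\le\norm\nu\Delta$, since $\nu\in N_\cS(\hat y)$. In all cases, therefore,
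\[
\dotp\nu{y-\hat y}-F(y)\le\omega\norm\nu+\Delta\big(\norm\nu-\gamma\omega^{p-1}\big)_+\le\omega\norm\nu+C\sqrt{L_n}\,\omega^{1-p}\norm\nu^2 .
\]
On the other hand, the subgradient inequality shows that $D=y-\hat y$ satisfies
\[
\tfrac12\tfrac d{dt}\norm D^2\le-(\eps-\ell\norm u)\norm D^2+\dotp\nu D-F(y).
\]
Multiplying by the weight $G$ and using \eqref{weight} and \eqref{nu}, we get
\[
\sup_{I_n}\norm D^2\le C\sum_{j=0}^ne^{j-n}\big(L_n^{-1/2}+\eps(t_j)L_n^{p+1/2}\big).
\]
Since $t_j\ge t_0+j\,t_0^r$, we have $\eps(t_j)\le C(j+1)^{-r}$, and \eqref{close} follows.

\medskip
(ii) Here $\hat y^u\equiv\xs$ for every $u$, so $\hat J_n(V_a)=+\infty$ for all $a>0$.

\medskip
(iii) Suppose that all the series converge. Apply Lemma~\ref{lem:comp}(i) to the data $(\iota_\cS,\Pi\sigma)$, the first control being zero. Since $\hat y^0\equiv\xs$, every control $u$ satisfies
\[
\sup_{I_n}\norm{\hat y^u-\xs}^2\le C\norm u_2^2\sum_{j\le n}e^{j-n}a_j\le C\norm u_2^2\max_{j\le n}\frac{a_j}{n-j+1}.
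\]
Thus for each $\delta>0$ there is $c>0$ such that, with $\pi_j=e^{-c/a_j}$,
\[
\sum_ne^{-\hat J_n(V_\delta)}\le\sum_n\sum_{j\le n}\pi_j^{\,n-j+1}=\sum_j\frac{\pi_j}{1-\pi_j}<+\infty .
\]
Convergence follows from (i).

Suppose now that $\sum e^{-c/a_n}=+\infty$ for some $c$. The range of $\Pi$ is spanned by finitely many vectors $q_i-\xs$ with $q_i\in\cS$, and $\norm{\Pi\sigma}_{\HS}^2\le C\sum_i\norm{\sigma^*(q_i-\xs)}^2$. Hence there are $q\in\cS$ and $\mu>0$ such that, with $w=q-\xs$, the series diverges over the indices $n$ for which $\int_{I_n}\norm{\sigma^*w}^2\ge\mu a_n>0$.

Fix an integer $N$ with $\norm q^2/(4N)<\sqrt{c\mu/N}$. For each such $n$, choose as in the proof of Theorem~\ref{thm:series} an interval $I_n'\subset I_n$ with $\int_{I_n'}\eps\le1/N$ and $\int_{I_n'}\norm{\sigma^*w}^2=\mu a_n/N$. The control
\[
u=a_n^{-1}\sqrt{cN/\mu}\ \sigma^*w\,\ind_{I_n'}
\]
satisfies $\norm u_2^2=c/a_n$. Its trajectory $\hat y$ obeys
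\[
\tfrac12\tfrac d{dt}\norm{\hat y-q}^2\le\tfrac14\eps\norm q^2-\dotp u{\sigma^*w}+\dotp{\Pi\sigma u}{\hat y-\xs}.
\]
If $\norm{\hat y-\xs}<\delta$ throughout $I_n'$, then integrating and using $\norm{\sigma^*w}\le\norm w\norm{\Pi\sigma}_{\HS}$ gives
\[
-2\delta\norm w-\frac{\delta^2}2\le\frac{\norm q^2}{4N}-\sqrt{\frac{c\mu}N}+\delta\norm w\sqrt{\frac{cN}\mu}.
\]
This is false for a small $\delta>0$ independent of $n$. Hence $\hat J_n(V_\delta)\le c/a_n$ for all these indices, and by (i) convergence has probability zero.
\end{proof}

\begin{remark}
The error bound cannot be dropped from Theorem~\ref{thm:practical}, so in general the criterion of Theorem~\ref{thm:test} depends on more than $\cS$. Let $(e_n)_{n\ge0}$ be an orthonormal basis of $\HH$, let $\KK=\R$ and $\eps(t)=t^{-r}$, and take
\[
F(x)=\tfrac12\sum_n\eps(t_{n+1})\dotp x{e_n}^2,\qquad\sigma(t)=\sqrt{\eps(t)/L_n}\;e_n\quad\text{on }[t_n,t_{n+1}[ .
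\]
Then $\cS=\{0\}$, $\Pi=0$ and $\sigma_\infty^2=o(\eps)$. The control $u=\sqrt{2L_n\eps}\,\ind_{I_n}$ has energy $L_n$. On $I_n$, the coordinate $y_n=\dotp{y^u}{e_n}$ starts from zero and satisfies $\dot y_n\ge\eps(\sqrt2-2y_n)$. Hence $J_n(V_a)\le L_n$ for $a=(1-e^{-2})/\sqrt2$, and $\limsup\norm{X(t)}\ge a$ a.s. With the same noise and $F=\frac12\norm\cdot^2$, Theorem~\ref{thm:practical}(ii) gives $X(t)\to0$ a.s.
\end{remark}

\section{Conclusion, Perspectives}
Under $(N_1)$ and $(N_2)$, a deterministic control problem decides whether the Tikhonov-regularized stochastic subgradient flow selects the minimum norm solution, and it determines the limit set. Two questions remain open.
\begin{itemize}
\item When $(N_2)$ fails and the noise is degenerate along $\cS$, we only have the sufficient condition of Theorem~\ref{thm:series}(i).
\item When $(N_1)$ fails, Remark~\ref{rem:N1} shows that our test is no longer valid. A criterion in that regime would also have to account for the typical fluctuations of the process.
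\end{itemize}

\appendix
\section{Auxiliary results}\label{sec:aux}
\subsection{Deterministic results}
The next lemma requires no compactness of the sublevel sets of $F$, and no regularity of the coefficients $\lambda_k$.

\begin{lemma}\label{lem:singular}
Let $h_k\rightharpoonup h$ in $L^2([0,T];\KK)$, and let $\lambda_k:[0,T]\to\,]0,+\infty[$ be measurable with $\inf\lambda_k\to+\infty$. Let $Y_k$ be absolutely continuous, with
\[
\dot Y_k+\lambda_k\partial F(Y_k)+Y_k\ni B(Y_k)h_k\quad\text{a.e.},\qquad Y_k(0)\to\xs .
\]
Then $\sup_{[0,T]}\norm{Y_k-z^h}\to0$. Moreover, $\cK_\beta^T$ is compact.
\end{lemma}

\begin{proof}
It is enough to prove convergence along a subsequence of an arbitrary subsequence. For $q\in\cS$,
\begin{equation}\label{fejer}
\tfrac12\tfrac d{d\theta}\norm{Y_k-q}^2+\lambda_kF(Y_k)\le\dotp{B(Y_k)h_k-Y_k}{Y_k-q}.
\end{equation}
With $q=\xs$, this shows first that $(Y_k)$ is uniformly bounded, and then that $\int_0^TF(Y_k)\to0$. We may assume that $F(Y_k(\theta))\to0$ for a.e.\ $\theta$.

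By \eqref{fejer}, the positive variations of the bounded functions $\norm{Y_k-q}^2$ are bounded in $k$, hence so are their total variations. By Helly's theorem and a diagonal argument, we may assume that $\norm{Y_k(\theta)-q}$ converges for every $\theta$ and every $q$ in a countable dense subset of $\cS$. It then converges for every $q\in\cS$. For a.e.\ $\theta$, the weak cluster points of $(Y_k(\theta))$ lie in $\cS$, by weak lower semicontinuity of $F$. Opial's lemma \cite{Opi} gives $Y_k(\theta)\rightharpoonup\bar Y(\theta)\in\cS$ for a.e.\ $\theta$.

Let $z=z^h$, $\nu=B(z)h-z-\dot z\in N_\cS(z)$ and $D_k=Y_k-z$. Since $0\in\partial F(z)$, monotonicity gives
\[
\tfrac12\tfrac d{d\theta}\norm{D_k}^2\le\dotp\nu{D_k}+\dotp{h_k-h}{B(z)^*D_k}+L_B\norm{h_k}\norm{D_k}^2 .
\]
The first term tends a.e.\ to $\dotp\nu{\bar Y-z}\le0$. As $\nu\in L^2$, its positive part tends to zero in $L^1$. Each operator $B(z(\theta))^*$ is compact, so $B(z)^*D_k\to g:=B(z)^*(\bar Y-z)$ a.e.\ and in $L^2$. The functions $\theta\mapsto\int_0^\theta\dotp{h_k-h}g$ are equicontinuous and tend to zero pointwise, hence uniformly. The integral of the second term over $[0,\theta]$ therefore tends to zero uniformly in $\theta$. Since $(h_k)$ is bounded in $L^1$, Gr\"onwall's inequality gives $\sup\norm{D_k}\to0$.

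Applied to $F=\iota_\cS$, this shows that $h_k\rightharpoonup h$ implies $z^{h_k}\to z^h$ uniformly. Closed balls of $L^2$ are weakly sequentially compact, so $\cK_\beta^T$ is compact.
\end{proof}

\subsection{Stochastic results}
The following two facts are standard. We include the short arguments.

\begin{lemma}\label{lem:drift}
Let $\QQ$ be a probability whose density with respect to $\PP$ is $\cF_T$-measurable and lies between two positive constants. Then there is a predictable $\KK$-valued process $u$, with $\int_{t_0}^T\norm u^2<+\infty$ a.s., such that $\widetilde W=W-\int_{t_0}^\cdot u\,dt$ is a cylindrical Brownian motion on $[t_0,T]$ under $\QQ$.
\end{lemma}

\begin{proof}
Let $Z$ be the c\`adl\`ag density martingale. The integrals $\int\dotp\varphi{dW}$, with $\varphi$ predictable and square-integrable, form a closed subspace of square-integrable martingales which is stable under stopping. By the Kunita--Watanabe decomposition \cite[Section~IV.3]{Pro}, $Z-Z(t_0)$ is the sum of such an integral and a martingale strongly orthogonal to every $W(k)$, $k\in\KK$. Thus the predictable covariation of $Z$ and $W(k)$ is $\int\dotp\varphi k\,dt$. Set $u=\varphi/Z_-$. By the Girsanov--Meyer theorem \cite[Section~III.8]{Pro}, the processes $W(k)-\int\dotp uk\,dt$ are continuous local martingales under $\QQ$. Their covariations are those of the $W(k)$, so L\'evy's characterization concludes.
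\end{proof}

\begin{lemma}\label{lem:bc}
Let $(s_i)$ be a nondecreasing sequence of times and let $E_i\in\cF_{s_{i+1}}$. Suppose that $\PP(E_i\mid\cF_{s_i})\ge\pi_i\ind_{A_i}$, where $\PP(A_i)\to1$ and the constants $\pi_i\ge0$ satisfy $\sum\pi_i=+\infty$. Then $E_i$ occurs infinitely often a.s.
\end{lemma}

\begin{proof}
Let $\Omega_M=\{\sum\pi_i\ind_{A_i}\le M\}$. Then $\sum\pi_i\PP(A_i\cap\Omega_M)\le M$, while $\PP(A_i\cap\Omega_M)\to\PP(\Omega_M)$. Hence $\PP(\Omega_M)=0$ for every $M$, and $\sum\PP(E_i\mid\cF_{s_i})=+\infty$ a.s. By L\'evy's extension of the Borel--Cantelli lemmas \cite[Section~12.15]{Wil}, $E_i$ occurs infinitely often a.s.\ on the event where this series diverges.
\end{proof}

\end{document}
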